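# How much of the curse of dimensionality does the $k$-NN classifier inherit?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pestov asked whether the curse of dimensionality for exact nearest neighbour search must carry over to the $k$-NN classifier. We show that, computationally, the classifier inherits it from about $N_*=\min\{n,2^dk\}$ of its $n$ datapoints. Our first main result is a data structure of size $n(2^dk)^{O(d)}$ that evaluates the exact $k$-NN classifier in $\mathbb R^d$ in expected time polynomial in $d$ and $\log n$, under every distribution. The known schemes with this query time have size $n^{\Theta(d)}$. Our second main result is a converse: any fast classifier that keeps up with the accuracy of the $k$-NN rule yields a fast exact worst-case search scheme for $N_*^{\Omega(1)}$ points. In particular, the curse of dimensionality conjecture is equivalent to a statement about classification. For decision trees the bounds match unconditionally, and the logarithm of the optimal size is $\Theta(\log n+d\log N_*)$.

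## 1. Introduction

To make one prediction, the $k$-NN classifier has to solve a similarity search problem, and exact similarity search is notoriously hard. For $n$ arbitrary points of $\mathbb R^d$, the known indexing schemes with query time polynomial in $d$ and $\log n$ occupy space $n^{\Theta(d)}$ [19, 9]. The *curse of dimensionality conjecture* [18] says that polynomial space does not suffice, even in the Hamming cube.

Pestov [21] asked whether this hardness necessarily passes from search to learning. He proposed two ways around it: voting among approximate neighbours, and mapping the domain to the line by a Borel isomorphism. Both replace the $k$-NN classifier with a different rule and preserve consistency, as does the later hashing rule of [8]. But consistency says nothing about the error at a given sample size. How costly is it to predict *as well as the $k$-NN classifier does*?

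There are two reasons why this might be cheaper than search. The test point follows the same law as the data, so it is not chosen by an adversary. And a learner need not find any neighbours, because only its error counts. We will see that the first reason is worth a great deal and the second very little.

Our first main result (Theorem 4.1) is a data structure that always returns the exact $k$-NN prediction, has size *linear* in $n$, and has expected query time *polynomial* in $d$ and $\log n$. Like Stone's theorem, it makes no assumption on the distribution. Its size is $n(2^dk)^{O(d)}$, which is polynomial in $n$ as long as $d^2+d\log k=O(\log n)$. The reason is a localization property (Theorem 4.7): the neighbours of a typical query lie in a precomputed list of $2^{O(d)}k$ points, and this list can be found quickly.

Earlier exact schemes with near-linear space and polylogarithmic query time rely on a regular density [12, 2], a bounded expansion rate [3], or a bound on the ratio between the largest and smallest distances [7]. Their query time bounds are exponential in the dimension.

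Our second main result (Theorem 5.1) says that search within the short list cannot be avoided. Take any family of quickly evaluated classifiers which, for every distribution, contains one whose error is within $1/5$ of the $k$-NN error. We turn it into an exact worst-case search scheme for about as many points as the list has. Once $d$ exceeds $\log n$, the list is the whole sample. Consequently, the curse of dimensionality conjecture holds if and only if its analogue for classification does (Corollary 5.2).

Finally, we determine the cost unconditionally for decision trees (Theorem 6.1). In this model the $1$-NN rule can be matched in polynomial space up to dimension of order $\sqrt{\log n}$, and no further, whereas search takes superpolynomial space as soon as $d\to\infty$. It also follows that every fixed Borel reduction to the line can turn a polynomial sample size into an exponential one (Corollary 6.3).

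Sections 2 and 3 recall the models of learning and of search. The results then appear in the order described.

## 2. The $k$-NN classifier and the cost of a prediction

Let $\mu$ be a Borel probability measure on $\mathbb R^d\times\{0,1\}$. We use the same letter for its projection to $\mathbb R^d$. The *error* of a classifier $h$ is $\mu\{(x,y):h(x)\neq y\}$.

Given a labelled sample $\sigma$ with points $x_1,\dots,x_n$, possibly repeated, the $k$-NN classifier takes the majority vote among the $k$ points nearest to $x$ in the Euclidean distance. Distance ties go to the smaller index, and voting ties to the label $1$. Write $r(x)$ for the distance from $x$ to its $k$-th neighbour. This is a $1$-Lipschitz function. Write $e_{n,k}(\mu)$ for the expected error of the classifier on an i.i.d. $n$-sample.

For real data we use the real RAM with the usual quadtree operations: integer part, binary logarithm, and finding the smallest dyadic interval containing two numbers [15, Ch. 2].

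For comparisons between problems we use the finite domain
$$\Omega_{d,b}=\{0,1,\dots,2^b-1\}^d .$$
When $b=1$, the squared distance is the Hamming distance. A *scheme of cost $(S,T)$* is a query algorithm that runs in time $T$ with access to a table of $S$ bits. The table may be prepared in any way. Time may count either all operations or only the probes to the table (the *cell probe model*), and our reductions are valid under both readings.

We write $\mathrm{poly}$ for a polynomial of absolute degree in $d$, $\log n$ and, on a finite domain, $b$. All other implied constants are absolute.

**Definition 2.1.** A scheme solves $\mathrm{Class}(n,k,d,b)$ if for every distribution $\mu$ on $\Omega_{d,b}\times\{0,1\}$ there is a table with which it computes a classifier of error at most $e_{n,k}(\mu)+1/5$.

The table may depend on $\mu$ itself. A lower bound for this problem therefore applies to every learning rule, whatever its training time and sample size.

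Call $\mu$ *easy* if its Bayes error is zero and $e_{n,k}(\mu)\le 1/20$. Our lower bounds only use that the scheme attains error at most $1/4$ on easy distributions.

## 3. Exact similarity search

The problem $\mathrm{Count}(N,\kappa,D,\beta)$ is to store a multiset of at most $N$ points $z_i\in\Omega_{D,\beta}$ so as to return
$$\min\bigl\{\kappa,\ \#\{i:\|q-z_i\|^2\le R\}\bigr\}$$
for *every* $q\in\Omega_{D,\beta}$ and every integer $R$ between $0$ and the squared diameter of the domain.

For $\kappa=1$ this is equivalent to exact nearest neighbour search, up to factors polynomial in $D$, $\beta$ and $\log N$. To see this, store a structure for each dyadic interval of indices, and use binary search on $R$ and then on the index. The same device finds the first $k$ neighbours at a further factor $O(k^2)$, since removing $j$ indices leaves $O((j+1)\log N)$ dyadic intervals.

**Conjecture 3.1** (curse of dimensionality; see [18, 21]). *If $d=\omega(\log n)$ and $d=n^{o(1)}$, then exact nearest neighbour search among at most $n$ points of $\{0,1\}^d$ has no cell probe scheme of cost $(n^{O(1)},d^{O(1)})$.*

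To our knowledge the conjecture is open. Related conditional bounds [24, 13] rest on forms of the Strong Exponential Time Hypothesis, a refutation of which was announced in October 2026 (see the introduction of [6]). We use no hypothesis of this kind.

On the positive side, we need Meiser's point location method [19]. Its space requirements are delicate, as Ezra, Har-Peled, Kaplan and Sharir [9] explain, so we include the argument with the parameters we use.

**Lemma 3.2.** *For $M$ affine functions on $\mathbb R^d$ there is a search tree of size $(2dM)^{O(d)}$ that takes any $x$, in time polynomial in $d$ and $\log M$, to a leaf determining the signs $(+,0,-)$ of all the functions at $x$.*

*Proof.* Regard the functions as linear forms on $\mathbb R^D$, $D=d+1$. Say that a form *crosses* a set of vectors if it is positive on one of them and negative on another. The sets of forms crossing at most $D$ given vectors make up a class of VC dimension $D^{O(1)}$. By the $\varepsilon$-net theorem [17], there is a set $\mathcal R$ of $t=D^{O(1)}$ forms with the following property: if at most $D$ vectors are crossed by no form of $\mathcal R$, then they are crossed by at most $M/(2D)$ of the given forms.

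Include the coordinate forms in $\mathcal R$, so that the faces of its arrangement are pointed cones. For each nonzero face $F$, store a vector $v_F\in F$. Given $x\in F$, subtract from $x$ the largest multiple of $v_F$ that leaves it in $\overline F$. The result lies in a face of smaller dimension. Repeating this, we obtain a chain of at most $D$ faces and write $x$ as a positive combination of their stored vectors.

These vectors all lie in $\overline F$, so no form of $\mathcal R$ crosses them. The chain determines the sign at $x$ of every form that does not cross them. Create one child for each chain, and continue with the forms that do cross.

There are at most $(2t)^D$ full-dimensional faces. Each starts at most $t^D$ maximal chains, and each maximal chain has $2^D$ subchains. So a node has $D^{O(D)}$ children. The depth is at most $1+\log M/\log(2D)$, and the bound follows. ∎

For integer data the vectors $v_F$ can be chosen of polynomial bit length. We will apply the lemma to differences of functions of the form $\|x-z\|^2+\text{const}$. These differences are affine, so a leaf determines the complete order of such functions at $x$.

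## 4. The exact $k$-NN classifier in linear space

### 4.1. Statement of result

**Theorem 4.1.** *For every labelled $n$-sample in $\mathbb R^d$ and every $k\le n$, there is a data structure of size*
$$n\,(2^dk)^{O(d)}$$
*that returns the exact value of the $k$-NN classifier at every point of $\mathbb R^d$. If the sample and the query are drawn independently from any one Borel probability measure, then the expected query time is $\mathrm{poly}$. The $k$ neighbours can be listed in additional time $O(k)$.*

The structure is built from the sample alone. The expectation is over both the sample and the query.

**Remark 4.2.** For smooth problems the asymptotically optimal $k$ is of order $n^{4/(d+4)}$ [14]. For this $k$, and for every smaller one, the size is $n^{O(1)}2^{O(d^2)}$. Thus the dimension leaves the exponent of $n$.

**Remark 4.3.** It is not enough to estimate $r(x)$ and scan a slightly larger ball. Let $k=1$ and let $\mu$ be uniform on $\{10^{-j}:1\le j\le n^3\}\subset\mathbb R$. On average, the ball of radius $2r(x)$ contains about half of the sample. The proof has to discard such tight clusters without looking inside them.

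### 4.2. A variation on Stone's lemma

Stone's lemma [22] says that few queries have a given point among their neighbours. We need the same for a small ball in place of a point. A deterministic form of this argument appears in the work of Callahan and Kosaraju [4].

For $0<p<1$ put
$$r_p(x)=\inf\{r:\mu(\bar B(x,r))\ge p\}.$$
The closed ball of this radius around $x$ has measure at least $p$, and the open ball has measure at most $p$.

**Lemma 4.4.** *For $c\in\mathbb R^d$ and $\delta\ge0$, let*
$$E(c,\delta)=\{x:\ \delta\le 8r_p(x),\ \ \|x-c\|\le r_p(x)+\delta\},$$
*with the point $c$ removed if $\delta=0$. Then $\mu(E(c,\delta))\le 90^dp$.*

*Proof.* Write $E=E(c,\delta)$. If $\delta>0$, cover $\bar B(c,2\delta)$ by $81^d$ balls of radius $\delta/20$. If one of these contains a point $x\in E$, then it lies in the open ball $B(x,r_p(x))$, and so has measure at most $p$.

Next, cover the unit sphere by $9^d$ sets of diameter at most $1/2$, and take the corresponding cones with apex $c$. Let $G$ be the part of $E\setminus\bar B(c,2\delta)$ in one cone. If $x,y\in G$ and $\|y-c\|\le\|x-c\|$, then
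$$\|x-y\|\le\|x-c\|-\tfrac12\|y-c\|<\|x-c\|-\delta\le r_p(x).$$
Hence $G\cap\bar B(c,\|x-c\|)$ has measure at most $p$ for every $x\in G$. These sets increase to $G$, so $\mu(G)\le p$. Finally, $81^d+9^d\le90^d$. ∎

### 4.3. Borel orders and patches

We use the digit-interlacing Borel isomorphism of [21], but only to sort the data. Following Chan [5], we take several shifted copies of it.

Let $m$ be the odd number among $d+2$ and $d+3$. For $0\le a<m$ and $j\in\mathbb Z$, let $a_j$ be the residue of $2^{-j}a$ modulo $m$. The *cubes of system $a$* are the sets
$$2^j\Bigl(z+\tfrac{a_j}{m}(1,\dots,1)+[0,1)^d\Bigr),\qquad z\in\mathbb Z^d,\ j\in\mathbb Z .$$
Since $2a_{j+1}\equiv a_j$, each cube splits into $2^d$ children of the same system. For $a\ne0$, every bounded set lies in a cube of system $a$. System $0$ will be used only inside $[0,2^b)^d$.

Order the children of every cube lexicographically. This gives, for each system, a linear order on points in which every cube of the system is an interval. Sort the sample in each of these orders.

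The *box* of a nonempty finite set, in a given system, is the smallest cube containing it. If all points of the set coincide, its box is that point, regarded as a cube of side $0$. We need two facts.

**(F1)** *A closed ball of radius $R>0$ lies in a cube of side at most $4mR$ of some system $a\neq0$.*

Indeed, take $2^j\in(2mR,4mR]$. At this scale, parallel walls of the systems are more than $2R$ apart. So each coordinate rules out at most one of the $m-1>d$ systems.

**(F2)** *The box of a sorted sequence of at least two points is the box of two consecutive terms.*

Indeed, unless all terms coincide, some two consecutive ones lie in different children of the box.

A *cluster* is a nonempty set of the form $\sigma\cap Q$, where $Q$ is a cube. It is an interval of the corresponding sorted list. Clusters of one system are nested or disjoint, so each system has at most $2n$ of them.

A *patch* is a set of at most $32^d$ disjoint clusters of one system. A patch *serves* a point $x\notin\sigma$ if

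- its clusters contain all sample points within distance $r(x)$ of $x$, and
- the box of each of its clusters has diameter at most $8r(x)$.

Cubes will be counted by volume: a ball of radius $\lambda t\sqrt d$ has volume at most $(\lambda t\sqrt{2\pi e})^d$, where $\sqrt{2\pi e}<4.14$. The next lemma is in the spirit of approximate Voronoi diagrams (cf. [16]).

**Lemma 4.5.** *There is a family of $n(2d)^{O(d)}$ patches in which, given $x\notin\sigma$, one can find a patch $\pi(x)$ serving $x$ in time $\mathrm{poly}$.*

*Proof.* For a power of two $t$, put $\rho=t\sqrt d$. By (F1), find a cube $Q_0\supseteq\bar B(x,\rho)$ of side at most $4m\rho$. Find $v=\sigma\cap Q_0$ by binary search, and let $s$ be the side of its box. Working in the system of $Q_0$, define $\pi_t(x)$ as follows.

1. If $v$ is empty, or its box is at distance greater than $\rho$ from $x$, then $\pi_t(x)=\varnothing$.
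2. Otherwise, if $s\le t$, then $\pi_t(x)=\{v\}$.
3. Otherwise, let $Q$ be the cube of side $t$ containing $x$. Then $\pi_t(x)$ consists of the nonempty sets $\sigma\cap Q'$, where $Q'$ is a cube of side $t$ inside the box of $v$ and $\operatorname{dist}(Q,Q')\le\rho$.

In each case, $\pi_t(x)$ contains all sample points within $\rho$ of $x$ and only points within $3\rho$, and its boxes have diameter at most $\rho$. In case 3 the cubes $Q'$ lie in a ball of radius $2.5\rho$, so there are at most $11^d$ of them.

A patch of case 3 is determined by the pair $(v,Q)$. Here $s/(4m\sqrt d)\le t<s$, and $Q$ is within $\rho$ of the box of $v$. This leaves $(2d)^{O(d)}$ possibilities for each cluster $v$. Store all patches of cases 2 and 3 in a dictionary, each with its number of points.

Let $t_0$ be the least $t$ for which $\pi_t(x)$ has at least $k$ points. Then
$$r(x)/3\le t_0\sqrt d<2r(x),$$
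so the patch $\pi(x)=\pi_{4t_0}(x)$ serves $x$.

It remains to find $t_0$. Let $u$ be the least side of a cube, in any system $a\ne0$, that contains $x$ and $k$ sample points. By (F1), $r(x)/\sqrt d\le u\le4m\,r(x)$. Knowing $u$ therefore leaves only $O(\log 2d)$ candidates for $t_0$.

To compute $u$, locate $x$ in each sorted list and consider the windows of $k+1$ consecutive entries containing it. The box of a window is the larger of the boxes spanned by $x$ with its two ends. As the window slides, one of these decreases and the other increases, so binary search finds the minimum. ∎

On a finite domain there is a simpler version, with a better dependence on $d$.

**Lemma 4.6.** *If $\sigma\subseteq\Omega_{d,b}$, then $[0,2^b)^d$ has a partition into at most $26^dnb$ cubes of system $0$, each with one patch that serves all its points in $\Omega_{d,b}\setminus\sigma$.*

*Proof.* Start with $[0,2^b)^d$. Subdivide a cube of diameter $\rho$ if its side exceeds $1$ and $r\le2\rho$ at its lowest corner. The initial cube is subdivided. Every subdivided cube lies in the ball of radius $3\rho$ around a sample point, so there are at most $13^dn$ of them at each scale. This gives the bound on the number of final cubes.

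Let $Q$ be a final cube, of diameter $\rho$. Its parent was subdivided, so $r\le6\rho$ on $Q$. Take the clusters $\sigma\cap Q'$, where $Q'$ has the same side as $Q$ and $\operatorname{dist}(Q,Q')\le6\rho$. These cubes lie in a ball of radius $7.5\rho$, so there are at most $32^d$ of them. If the side of $Q$ is $1$, the boxes of the clusters are points. Otherwise $r>\rho$ on $Q$. In both cases the patch serves the required points. ∎

### 4.4. Localization

Fix an integer $B\ge1$. Cut each sorted list into *$B$-blocks* of $B$ consecutive entries, the last one possibly shorter.

The *end blocks* of a cluster are the blocks containing its first and last entries. The remaining entries of the cluster, if any, form a run of whole blocks. The box of this run is the *core* of the cluster. For a patch $\pi$, let $V_B(\pi)$ be the union of the end blocks of its clusters. Thus
$$|V_B(\pi)|\le2\cdot32^dB.$$

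The point of this construction is that **there are at most $3mn/B$ distinct cores**. Indeed, in each system list the first and the last entry of every block. By (F2), every core is the box of two consecutive terms of this list. There are fewer than $2\lceil n/B\rceil$ such pairs, and there are no cores at all unless $n>2B$.

For a cube $H$ with centre $c$ and diameter $\delta$, put
$$g_H(x)=\min_w\|x-w\|^2-\delta^2/4,$$
where $w$ runs over the vertices of $H$. The function $z\mapsto\|x-z\|^2-\|z-c\|^2$ is affine, so its minimum over $\overline H$ is attained at a vertex. Therefore
$$g_H(x)\le\|x-z\|^2\qquad(z\in H).\tag{1}$$

Let $\pi(x)$ be the patch given by either Lemma 4.5 or Lemma 4.6. Call a point $x\notin\sigma$ *$B$-good* if $g_H(x)>r(x)^2$ for every core $H$ of a cluster of $\pi(x)$. By (1), all $k$ nearest neighbours of a $B$-good point lie in $V_B(\pi(x))$.

**Theorem 4.7.** *Let $X,X_1,\dots,X_n$ be i.i.d. with an arbitrary law, and let $K=10^4$. For every $\tau>0$,*
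$$\mathbb P\{X\notin\sigma\text{ and }X\text{ is not }B\text{-good}\}\le e^{-\tau}+\frac{K^d(k+\tau)}{B}.$$

*Proof.* We may assume $n>2B$, since otherwise there are no cores. Put $p=8(k+\tau)/n$. If $p\ge1$, the claimed bound exceeds $1$, so assume $p<1$. By the Chernoff bound,
$$\mathbb P\{r(X)>r_p(X)\}\le\mathbb P\{\mathrm{Bin}(n,p)<k\}\le e^{-np/8}\le e^{-\tau}.$$

Suppose that $x\notin\sigma$ is not $B$-good and that $r(x)\le r_p(x)$. Then some core $H$ of $\pi(x)$, with centre $c$ and diameter $\delta$, has $g_H(x)\le r(x)^2$. Some vertex of $H$ is then within $r(x)+\delta/2$ of $x$, so
$$\|x-c\|\le r_p(x)+\delta .$$
Since $\pi(x)$ serves $x$, we also have $\delta\le8r_p(x)$. If $\delta=0$, then $c$ is a sample point and $x\neq c$. Thus $x\in E(c,\delta)$.

Condition on the sample, which fixes the cores. By Lemma 4.4, the union of their sets $E(c,\delta)$ has measure at most
$$\frac{3mn}{B}\cdot90^dp=\frac{24m\cdot90^d(k+\tau)}{B}\le\frac{K^d(k+\tau)}B.\qquad∎$$

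### 4.5. Proof of Theorem 4.1

Put $N=(32K)^dk$. Besides the sorted lists and the patches of Lemma 4.5, store the following.

1. The neighbours and the vote at every sample point.
2. For every patch $\pi$, a tree from Lemma 3.2 that determines the order of the functions $\|x-z\|^2$, $z\in V_N(\pi)$, together with the functions $\|x-w\|^2-\delta^2/4$ for all vertices $w$ of its cores. The cores are those for $B=N$.
3. For every $N$-block, a tree from Lemma 3.2 whose leaves hold the points of the block sorted by distance and index, with the partial sums of their labels.

Each tree involves $2^{O(d)}k$ functions, and there are $n(2d)^{O(d)}$ trees. The total size is $n(2^dk)^{O(d)}$.

Queries at sample points are answered from item 1. For other points we use the following criterion:

> $x$ is $B$-good if and only if $V_B(\pi(x))$ has at least $k$ points and every core of $\pi(x)$ satisfies $g_H(x)>\tilde r^2$, where $\tilde r$ is the $k$-th smallest distance from $x$ to $V_B(\pi(x))$.

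Indeed, $\tilde r\ge r(x)$ always holds, with equality if $x$ is $B$-good.

Given $x$, find $\pi(x)$ and descend its tree from item 2. By the criterion, the leaf determines whether $x$ is $N$-good. If it is, the leaf also determines the neighbours and the vote, which we store there. This takes time $\mathrm{poly}$.

If $x$ is not $N$-good, try $B=2N,4N,\dots$ until it is $B$-good. The set $V_B(\pi(x))$ is a union of at most $2\cdot32^dB/N$ of the $N$-blocks. Item 3 provides each of them as a sorted array. Selection from $t$ sorted arrays takes $O(t\log n)$ comparisons [10], and each $g_H(x)$ can be computed coordinate by coordinate. So in time $32^d(B/N)\cdot\mathrm{poly}$ we can apply the criterion and, if it holds, read off the vote. The answer is always correct.

Stage $B$ is reached only if $x$ is not $(B/2)$-good, which requires $B<n$. By Theorem 4.7 with $\tau=\ln n$, the expected cost of this stage is at most
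$$32^d\,\frac BN\left(\frac1n+\frac{2K^d(k+\ln n)}{B}\right)\mathrm{poly}\le(3+2\ln n)\,\mathrm{poly}.$$
There are at most $\log_2n$ stages. ∎

## 5. From classification back to search

### 5.1. Statement of result

**Theorem 5.1.** *There is an absolute constant $C$ such that the following hold.*

*(a) Let $N=\min\{n,C^dk\}$. A scheme of cost $(S,T)$ for $\mathrm{Count}(N,k,d+1,b+\lceil\log_2n\rceil)$ yields a scheme of cost $(n^2S\cdot\mathrm{poly},\ T\cdot\mathrm{poly})$ for $\mathrm{Class}(n,k,d,b)$.*

*(b) Let $1\le\kappa\le N$, where either $\kappa=1$ or $k\ge C\kappa^2$. Suppose that*
$$n\ge CkN/\kappa,\qquad d\ge D+C\log_2(2N/\kappa),\qquad b\ge C(\beta+\log_2(Dn)).$$
*Then a scheme of cost $(S,T)$ for $\mathrm{Class}(n,k,d,b)$ yields a scheme of cost $(\kappa S\cdot\mathrm{poly},\ T\cdot\mathrm{poly})$ for $\mathrm{Count}(N,\kappa,D,\beta)$.*

For bounded $k$, then, matching the accuracy of the $k$-NN rule is equivalent to worst-case exact nearest neighbour search among $\min\{\Theta(n),2^{\Theta(d)}\}$ points in dimension $\Theta(d)$. For larger $k\le n/C$, search is replaced by counting up to $k^{\Theta(1)}$ among $N_*^{\Theta(1)}$ points.

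**Corollary 5.2.** *Let $k=k(n)\le(\log n)^{O(1)}$. Conjecture 3.1 holds if and only if there is no sequence $d=\omega(\log n)$, $d=n^{o(1)}$, for which $\mathrm{Class}(n,k,d,1)$ has a cell probe scheme of cost $(n^{O(1)},d^{O(1)})$. The "only if" part holds for all $k\le n^{1-\varepsilon}$, with $\varepsilon>0$ fixed.*

### 5.2. Hiding a dataset in a distribution

Let $U$ be the set of all queries $u=(q,R)$ of $\mathrm{Count}(N,\kappa,D,\beta)$. Fix a dataset and an integer $1\le\theta\le\kappa$. Put $f(u)=1$ if the ball $u$ contains at least $\theta$ datapoints, and $f(u)=0$ otherwise.

**Lemma 5.3.** *Under the assumptions of Theorem 5.1(b), there is a family of maps $\psi:U\to\Omega_{d,b}$ with the following properties.*

- *The maps do not depend on the dataset. Each is described by $O(d+\log n)$ bits and is computable in time $\mathrm{poly}$.*
- *Suppose that a class $\mathcal H$ contains a classifier of error at most $1/4$ for every easy distribution. Then there is a random function $F$ on $U$, always either constant or of the form $h\circ\psi$ with $h\in\mathcal H$, such that*
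$$\mathbb P\{F(u)\ne f(u)\}\le2/5\qquad\text{for every }u\in U.$$

*The same holds for $\beta=b=\kappa=1$, provided that $n\ge CkN$ and $d\ge C(D+\log_2n)$.*

Most of the mass will sit on the queries, so they must be kept from becoming each other's neighbours. We separate them with an error-correcting code, as Williams [24] did for the all nearest neighbours problem.

*Proof.* **Step 1: anchors.** We represent datapoints $z_i$ by *anchors* $\alpha_i\ne0$, and queries $u$ by distinct points $\hat u$, so that
$$\|\hat u-\alpha_i\|<\|\hat u\|\ \text{ if }\|q-z_i\|^2\le R,\qquad\|\hat u-\alpha_i\|>\|\hat u\|\ \text{ otherwise.}\tag{2}$$

In the Euclidean case put
$$\alpha_i=(z_i,\|z_i\|^2,1),\qquad\hat u=M\cdot(4q,\,-2,\,2R+1-2\|q\|^2),$$
where the integer $M$ exceeds all possible values of $\|\alpha_i\|^2$. Then $\langle\hat u,\alpha_i\rangle=M(2R+1-2\|q-z_i\|^2)$, which gives (2).

In the Hamming case, writing a bar for the complement, put
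$$\alpha_i=(z_i,\bar z_i,1^{3D+1}),\qquad\hat u=(q,\bar q,1^{D+R+1}0^{2D-R}).$$
Then $\|\hat u-\alpha_i\|^2-\|\hat u\|^2=2(\|q-z_i\|^2-R)-1$, which again gives (2).

Let $\Delta$ bound the squared diameter of the set consisting of $0$, all the $\hat u$, and all possible anchors.

**Step 2: separating the queries.** There is a set of at least $e^{g/32}$ binary words of length $4g$ and weight $g$, at pairwise Hamming distances greater than $5g/4$. To obtain it, choose greedily words of length $g$ in four letters that differ in more than $5g/8$ places. By Hoeffding's inequality, each word excludes at most a fraction $e^{-g/32}$ of all words. Then replace each letter by its indicator vector.

Take $P$ such words $w$, and indices $j=1,\dots,J$. The numbers $P$ and $J$ are chosen in Step 3. Put
$$\psi_{w,j}(u)=(\hat u,\Lambda w,\Lambda'j),\qquad\alpha_{i,j}=(\alpha_i,0,\Lambda'j),\qquad o_j=(0,0,\Lambda'j),$$
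where $\Lambda,\Lambda'$ are the least positive integers with $\Lambda^2g\ge4\Delta$ and $\Lambda'^2\ge2\Lambda^2g$. Omit the last coordinate if $J=1$.

From $\psi_{w,j}(u)$, the squared distance is at most $\Delta$ to queries with the same $(w,j)$. It lies in $[\Lambda^2g,\,5\Lambda^2g/4]$ for $o_j$ and the $\alpha_{i,j}$. It is larger for all other points. By (2), the points nearest to $\psi_{w,j}(u)$ therefore come in this order:

1. the queries with the same $(w,j)$;
2. the anchors $\alpha_{i,j}$ for which $z_i$ is in the ball $u$;
3. the point $o_j$.

**Step 3: the distribution.** Let $\nu$ be a distribution on $U$ with $\nu\{f=1\}=1/2$. We specify *weights*, meaning $n$ times the masses.

- Each anchor $\alpha_{i,j}$ has label $1$ and weight $\lambda$.
- Each $o_j$ has label $0$ and weight at least $1200k$.
- For each $(w,j)$, the points $\psi_{w,j}(u)$ have labels $f(u)$ and share a total weight $\eta$ according to $\nu$.

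If $k\ge19200\kappa^2$, take
$$\lambda=\frac k{4\kappa},\qquad\eta=k-\lambda(2\theta-1)\in[k/2,k].$$
Otherwise $\kappa=\theta=1$ and $k<19200$, and we take $\lambda=1200k$ and $\eta=1/300$. In both cases
$$W:=N\lambda+1200k\le2400\,kN/\kappa .$$

In the Euclidean case take $P=\lceil100W/\eta\rceil=O(N/\kappa)$ and $J=\lfloor n/(W+P\eta)\rfloor$. Then $J\ge100$ if $C$ is large. We may take $g=O(\log(2N/\kappa))$, and after a fixed translation all the points lie in $\Omega_{d,b}$.

In the Hamming case take $J=1$ and $P=\lfloor(n-W)/\eta\rfloor\le300n$. Choose $g=O(D+\log n)$ large enough that $\Lambda=1$.

In both cases give any unused weight to $o_1$. The resulting distribution $\mu$ has zero Bayes error, and the queries carry mass at least $49/50$.

**Step 4: $\mu$ is easy.** Fix a test point $\psi_{w,j}(u)$. Let $Z_0$ and $Z_1$ count the sample points in group 1 of Step 2 with labels $0$ and $1$. Let $Z_+$ and $Z_o$ count those in groups 2 and 3. By the order of the groups, the vote is correct provided that
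$$Z_0<k/2<Z_1+Z_+\quad\text{if }f(u)=1,\qquad\quad Z_1+Z_+<k/2<Z_o\quad\text{if }f(u)=0.$$
We claim that each of these inequalities fails with probability at most $1/300$. All the counts are binomial, so their variances are at most their means. By Chebyshev's inequality, a count of mean at least $1200k$ is at most $k/2$ with probability at most $1/300$. This deals with $Z_o$.

Suppose $k\ge19200\kappa^2$. Then $\mathbb EZ_0=\eta/2\le(k-\lambda)/2$. If $f(u)=0$, then
$$\mathbb E(Z_1+Z_+)\le\eta/2+\lambda(\theta-1)=(k-\lambda)/2.$$
If $f(u)=1$, count only $\theta$ of the anchors in $Z_+$. The mean of the sum is then $(k+\lambda)/2\le k$. In each case Chebyshev's inequality bounds the probability of failure by $4k/\lambda^2=64\kappa^2/k\le1/300$.

Suppose instead that $k<19200$ and $\theta=1$. Then $Z_0=Z_1=0$ except with probability at most $1/300$. The count $Z_+$ vanishes if $f(u)=0$, and has mean at least $1200k$ if $f(u)=1$. The claim follows in this case too.

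Thus $e_{n,k}(\mu)\le1/50+1/150<1/20$.

**Step 5: minimax.** Some $h\in\mathcal H$ has error at most $1/4$ under $\mu$. The queries carry mass at least $49/50$, so for some $(w,j)$ the function $h\circ\psi_{w,j}$ differs from $f$ on a set of $\nu$-measure at most $3/10$.

Now let $\nu'$ be any distribution on $U$. If $\nu'\{f=1\}\notin[1/3,2/3]$, a constant has error less than $1/3$. Otherwise rescale the two classes to mass $1/2$ each. This gives a distribution $\nu$ as in Step 3 with $\nu'\le\frac43\nu$, so some $h\circ\psi_{w,j}$ has $\nu'$-error at most $2/5$. Since $U$ is finite, the minimax theorem provides $F$. ∎

### 5.3. Proofs of Theorem 5.1 and Corollary 5.2

*Proof of (a).* Draw an i.i.d. sample from $\mu$. If $n\le C^dk$, use the whole sample as a single list $V$.

Otherwise, store the votes at the sample points, and use the partition of Lemma 4.6 with the lists $V=V_B(\pi)$. Take $\tau=\ln10$ and $B=\lceil10K^d(k+\tau)\rceil$. For large $C$ there are at most $n^2b$ lists, each with at most $C^dk$ points. By Theorem 4.7, with probability at least $4/5$ the test point either is a sample point or has all its neighbours in its list.

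To compute the vote within a list, put $t=2^{\lceil\log_2n\rceil}$. Replace $x_i$ by $(tx_i,i-1)$ and the query $x$ by $(tx,0)$. The distances become distinct and agree with our order of neighbours. Store one counting structure for $V$ and one for its points labelled $1$. Binary search with the first finds a ball containing exactly $k$ points of $V$, and the second gives the vote.

The expected error is at most $e_{n,k}(\mu)+1/5$, so some sample provides the required table. ∎

*Proof of (b).* We argue as in boosting by majority [11]. For each $\theta\le\kappa$, draw $O(\log|U|)$ independent copies of the function $F$ of Lemma 5.3. By Hoeffding's inequality and a union bound, with positive probability their majority equals $f$ on all of $U$. Store the corresponding tables and maps $\psi$. Binary search on $\theta$ now answers every counting query. Finally, $\log|U|\le\mathrm{poly}$. ∎

*Proof of Corollary 5.2.* If the conjecture fails, then by Section 3 the $k$ neighbours can be retrieved at cost $(n^{O(1)},d^{O(1)})$. This solves the classification problem.

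Conversely, suppose that classification has such a scheme for a sequence $d(n)$ in the given range, with $k\le n^{1-\varepsilon}$. Given $N$, take $n=\lceil(CN)^{1/\varepsilon}\rceil$ and $D=\lfloor d(n)/(2C)\rfloor$. For large $N$ the Hamming case of Lemma 5.3 applies. The proof of (b) then gives an exact search scheme for $N$ points of $\{0,1\}^D$, of cost $(N^{O(1)},D^{O(1)})$. Since $D=\omega(\log N)$ and $D=N^{o(1)}$, the conjecture fails. ∎

## 6. Decision trees

### 6.1. Definition and statement of result

Fix a family of *tests*, that is, subsets of $\Omega_{d,b}$, each named by a nonempty binary string. Boolean circuits with their descriptions are an example. A *decision tree* is a binary tree with tests at its inner nodes and answers at its leaves. Its *size* is the number of leaves. Its *path cost* is the largest total length of the names along a path from the root.

Recall that $N_*=\min\{n,2^dk\}$.

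**Theorem 6.1.** *There are absolute constants $C',c>0$ and a polynomial $L_0=L_0(d,b,\log n)\ge d+b$ with the following property. Suppose that*
$$d\ge C',\qquad k\le n/C',\qquad b\ge C'\log_2n,\qquad L_0\le L\le N_*^{\,c}.$$
*Let $S$ be the least size with which trees of path cost $L$, with circuits as tests, solve $\mathrm{Class}(n,k,d,b)$. Then*
$$\log S=\Theta(\log n+d\log N_*).$$
*The lower bound holds for every family of tests and all $d+b\le L\le N_*^{\,c}$, even if the trees need only attain error $1/4$ on easy distributions.*

**Remark 6.2.** For exact search among $n$ points, the corresponding quantity is $\Theta(d\log n)$. This follows from Lemma 3.2 and from the protocol below, applied directly with $N=n$ (cf. [20]). Take $k=1$, $d=\lfloor\sqrt{\log n}\rfloor$ and $b=\Theta(\log n)$. At polylogarithmic path cost, classification then needs size $n^{\Theta(1)}$, while search needs size $n^{\Theta(\sqrt{\log n})}$.

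### 6.2. Proof of Theorem 6.1

*Upper bound.* Follow the proof of Theorem 5.1(a). If there is more than one list, first decide by binary search whether $x$ is a sample point, which has at most $2n+1$ outcomes. Then find the cube of $x$, which has at most $n^2b$ outcomes.

Each list has $N_*^{O(1)}$ points. Apply Lemma 3.2 to it, reading the signs that identify each chain of faces one at a time. This has $(dN_*)^{O(d)}$ outcomes, each of which determines the vote within the list. A path has $\mathrm{poly}$ tests, each a circuit of size $\mathrm{poly}$. Since $d,b\le N_*$, the bound follows.

*Lower bound.* We use Pătraşcu's theorem on lopsided set disjointness [20, Theorem 4 and Lemma 9], in the following form.

> Alice holds $s\in\{1,\dots,B\}^\ell$ and Bob holds $T\subseteq\{1,\dots,\ell\}\times\{1,\dots,B\}$, where $B$ exceeds an absolute constant. In any randomized protocol deciding with error at most $1/3$ whether $(i,s_i)\in T$ for some $i$, either Alice sends $\Omega(\ell\log B)$ bits or Bob sends $\Omega(\ell\sqrt B)$ bits.

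This is a ball query in dimension $D=3\ell$. Represent $(i,t)\in T$ by the vector $z$ having $(t,t^2,1)$ in its $i$-th triple of coordinates and zeros elsewhere. Let the $i$-th triple of $q$ be $4B^4(4s_i,-2,1-2s_i^2)$, and put $R=\|q\|^2$. Then
$$\|q-z\|^2-R=\|z\|^2-8B^4\bigl(1-2(s_i-t)^2\bigr),$$
which is nonpositive exactly when $t=s_i$. After a translation, the coordinates have $\beta=O(\log B)$ bits.

With $C$ as in Theorem 5.1, choose
$$\kappa=\max\{1,\lfloor\sqrt{k/C}\rfloor\},\quad N=\kappa\Bigl\lfloor\min\Bigl\{\frac n{Ck},\,2^{d/(4C)}\Bigr\}\Bigr\rfloor,\quad\ell=\lfloor d/6\rfloor,\quad B=\lfloor N/\ell\rfloor .$$
For large $C'$ the assumptions of Lemma 5.3 hold. Moreover, $N=\Omega(N_*^\gamma)$ with $\gamma=1/(4C)$. Since $d\le L\le N_*^c$, a small enough $c$ ensures that $B\ge N_*^{\gamma/2}$ and $L\le B^{1/4}$.

Suppose that trees of size $S$ attain error $1/4$ on all easy distributions. Bob draws the function $F$ of Lemma 5.3 for his dataset, with $\theta=1$. If $F$ is constant, he announces its value. If $F=h\circ\psi$, he sends the name of $\psi$, which has $O(L)$ bits, and Alice computes $x=\psi(q,R)$.

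They evaluate the tree $h$ at $x$ by the usual separator argument (cf. [1]). Bob picks a node that lies above between one third and two thirds of the leaves still possible. He describes the path to it in $O(L)$ bits, and Alice replies with one bit saying whether $x$ follows that path. After $O(\log S)$ rounds the leaf is known. A constant number of repetitions lowers the error from $2/5$ to $1/3$.

Alice has sent $O(\log S)$ bits and Bob has sent $O(L\log(2S))$ bits. As $L\le B^{1/4}$, either alternative in Pătraşcu's theorem gives
$$\log S=\Omega(\ell\log B)=\Omega(d\log N_*).\tag{3}$$

For the remaining term, put the uniform measure on $t=\lfloor n/(1200k)\rfloor$ points and label them arbitrarily. By Chebyshev's inequality, as in Step 4, every labelling gives an easy distribution. By Hoeffding's inequality, one tree has error at most $1/4$ for at most a fraction $e^{-t/8}$ of the labellings. A tree is described by $O(SL)$ bits, so $SL=\Omega(n/k)$. Since $k,L\le N_*$, this and (3) give $\log n=O(\log S)$. ∎

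### 6.3. The price of a Borel reduction

Pestov [21] showed that the $k$-NN rule stays universally consistent after any Borel isomorphism onto the line. Theorem 6.1 shows what this can cost in sample size, even if the map is chosen from a large family after seeing the distribution.

**Corollary 6.3.** *There is an absolute constant $c'>0$ such that the following holds for large $d$. Let $\Phi$ be any family of at most $2^d$ maps $\mathbb R^d\to\mathbb R$. Then there is a distribution with zero Bayes error for which*

- *the Euclidean $1$-NN classifier on $n=d^{O(1)}$ sample points has expected error at most $1/20$;*
- *for every $\phi\in\Phi$, every $k'$, and every sample of fewer than $d^{c'd}$ points, the $k'$-NN classifier for the distance $|\phi(x)-\phi(y)|$ has error greater than $1/4$.*

*Proof.* Take $k=1$, $L=d^3$, $n=\lceil d^{3/c}\rceil$ and $b=\lceil C'\log_2n\rceil$. Then $N_*=n$ for large $d$. As tests, take the sets $\{x:\phi(x)\le\phi(z)\}$ with $\phi\in\Phi$ and $z\in\Omega_{d,b}$. Their names have $d+db$ bits.

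On a sample of $s\le d^d$ points, the reduced classifier depends only on the position of $\phi(x)$ among the midpoints $(\phi(x_i)+\phi(x_j))/2$. On $\Omega_{d,b}$ it is therefore computed by a balanced tree with at most $2s^2+1$ leaves. The path cost of this tree is $O(db\cdot d\log d)\le L$. If every easy distribution admitted such a classifier with error at most $1/4$, Theorem 6.1 would give $\log s=\Omega(d\log d)$. ∎

## 7. Discussion

The computational part of Pestov's question has different answers in two ranges. While $d^2+d\log k=O(\log n)$, the exact $k$-NN classifier can be evaluated in polynomial space and polylogarithmic expected time under every distribution. When $d=\omega(\log n)$, any method that matches its accuracy is as costly as exact search, up to the polynomial factors above. One parameter, $\min\{n,2^dk\}$, governs both ranges and the passage between them.

The closest earlier results are those of Clarkson [7], who analyses queries exchangeable with the data, and the all nearest neighbours algorithms of Vaidya [23] and of Callahan and Kosaraju [4]. These already exploit the fact that the queries resemble the data, but their bounds on the time per point are exponential in the dimension. Williams [24] studies the related gap between one-colour and two-colour proximity problems in the batch setting. Theorem 4.1 moves the whole exponential dependence out of the query time while keeping the space linear in $n$. Theorem 5.1(b) applies to learners that never compute a neighbour at all.

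Some limitations remain. The factor $2^{O(d^2)}$ makes Theorem 4.1 a theoretical result, although Theorem 6.1 shows that a factor of this form is necessary for decision trees. We do not prove Conjecture 3.1, so for general data structures our lower bounds are reductions. Finally, the hard distributions of Section 5 are artificial. It would be interesting to know which property of an individual learning problem decides whether the accuracy of the $k$-NN rule can be had without exact search.
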